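\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\En}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{The Continuum Limit of ReLU Transition Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

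\begin{abstract}
The ReLU Transition Graph (RTG) of a network has the activation regions as vertices and their common facets as edges. We determine its scaling limit for deep Gaussian networks in fixed input dimension. Consider He initialization on the sphere $\mathbb S^d$, with width $m$, any depth $L=o(m)$, and $n=Lm$ hidden units. The normalized Laplacian eigenvalues, multiplied by $n^2$, converge to those of the round sphere, up to a constant that does not depend on the architecture. The eigenvectors converge to spherical harmonics, the random walk to Brownian motion, and the degree distribution to that of a Poisson hyperplane tessellation. If $L=o(m/\log m)$, the graph metric also converges, and the diameter is $(1+o(1))n$. With biases, and on convex input domains, the Laplacian converges to a divergence-form operator that we identify. The proof shows that the law of the network near a single input determines the global spectrum of its graph.
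\end{abstract}

\section{Introduction}
A ReLU network cuts its input space into convex regions and is affine on each of them. Much is known about how many regions there are \cite{montufar,hr1,hr2}, and much less about how they fit together. Dhayalkar \cite{rtg,source} proposed to study this through the \emph{ReLU Transition Graph} (RTG), which joins regions that share a facet. The paper \cite{source} asks what this graph looks like at random initialization and what its spectrum says about the network. It argues, with proof sketches, that the graph is an expander with binomial degrees and that its spectral gap governs generalization.

We answer the structural question by finding the limit of the graph. Take a network with He initialization \cite{he} and zero biases, with inputs on $\mathbb S^d$ for a fixed $d\ge2$. Let it have $L$ hidden layers of width $m$, and put $n=Lm$. If $L/m\to0$, then for every $k$ the $k$th eigenvalue of the normalized Laplacian satisfies
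\[
n^2\lambda_k\longrightarrow\kappa_d\,\lambda_k(-\Delta_{\mathbb S^d})
\quad\text{in probability},
\]
where $\kappa_d>0$ depends only on $d$. The spectral gap is therefore $(d\kappa_d+o(1))/n^2$, whether the units form one layer or almost $\sqrt n$ layers.

Three features make the problem difficult. The boundary of a deep unit bends at every earlier boundary that it meets. Each boundary is shared by distant parts of the graph, so there is no finite range of dependence. Finally, the mean degree stays bounded, so the graph Laplacian does not approximate a differential operator pointwise. We show that the network near one input looks like a Poisson hyperplane tessellation. We then bound the Dirichlet energy from above and below by averages of two local optimization problems, which have matching limits. No estimate on correlations between distant inputs is needed.

\vspace{0.5em}
\noindent\textbf{Contributions.} The results allow unequal widths. All but the metric limit also allow biases of bounded total variance.
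\begin{itemize}
\item We identify the limit of each eigenvalue and eigenvector of the RTG (Theorem~\ref{thm:spec}) and of its random walk (Theorem~\ref{thm:walk}).
\item We find the limiting degree distribution, and the region entropy up to $o(1)$ (Theorem~\ref{thm:deg}).
\item We prove that graph distance divided by $n$ converges uniformly to angle divided by $\pi$ (Theorem~\ref{thm:metric}).
\item We show that training at a fixed temperature changes none of these limits, whatever the labels (Corollary~\ref{cor:train}).
\end{itemize}
In particular, the expander and binomial claims of \cite{source} fail for Gaussian networks.

\section{Related Work}
\paragraph{Regions of Random Networks}
Hanin and Rolnick bounded the expected boundary volume and number of regions \cite{hr1,hr2}. \"Ozkan and Hirsch \cite{oh} found the leading term of the expected boundary volume at fixed depth. They propagate the covariance of values and gradients through the layers, as we do. The sum of reciprocal widths is known to control fluctuations at a single input \cite{hr0,hn}, and it is our small parameter.

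\paragraph{Region Adjacency Graphs}
Gaines and Bi \cite{gb} prove that the mean degree tends to $2d$ for one hidden layer, and they bound the diameter of deep networks by $O(m^L)$. They observe that the mean degree also approaches $2d$ with depth and that the diameter hardly depends on $d$. Random walks on the regions of a hyperplane arrangement, which is the case $L=1$, were considered by Wu and Santhanam \cite{ws}. Marc \cite{marc} proved mixing in time $O(n^2\log n)$ for arrangements in general position in $\R^3$.

\paragraph{Random Tessellations}
Our reference for Poisson hyperplanes is \cite{sw}. Kabluchko, Temesvari and Th\"ale \cite{ktt} showed that a typical cell cut out by independent great spheres converges to the typical Poisson cell. This is the one-layer antecedent of our degree law.

\paragraph{Stochastic Homogenization}
Effective conductivity and correctors are classical \cite{jko}. Homogenization and invariance principles are known for walks on stationary point processes \cite{fag,rou}, and spectral convergence is known for Poisson point clouds \cite{av}. We borrow the pairing of a primal and a dual cell problem from Armstrong and Smart \cite{as}, and the passage from forms to spectra from Mosco \cite{mosco}.

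\paragraph{Position of This Work}
Those homogenization theorems rescale one stationary environment. Here each $n$ gives a new environment, which we compare with a stationary one only on microscopic balls. We know of no earlier limit theorem for the spectrum, random walk or metric of an RTG with more than one hidden layer. The spectral limit appears to be new for one layer too.

\section{Preliminaries and Definitions}
Fix $d\ge2$. Let $S$ be the unit sphere of $\R^{d+1}$, with geodesic distance $\dist$, open balls $B(x,\cdot)$ and volume $|\cdot|$.

\begin{definition}[Gaussian ReLU Network]
For $x=(x_0,x')\in\R\times\R^d$, the preactivations $z^\ell(x)\in\R^{m_\ell}$, $1\le\ell\le L$, are
\begin{align*}
z^1&=W^1x'+\tau_1w^1x_0,\\
z^{\ell+1}&=\sqrt{2/m_\ell}\,W^{\ell+1}\sigma(z^\ell)+\tau_{\ell+1}w^{\ell+1}x_0 .
\end{align*}
Here $\sigma$ is the ReLU, and all entries of the $W^\ell$ and $w^\ell$ are independent standard Gaussians. We write $z_1,\dots,z_n$ for the $n=\sum_\ell m_\ell$ coordinates.
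\end{definition}

Setting $x_0=1$ gives an ordinary network on $\R^d$ with bias variances $\tau_\ell^2$. Other weight variances reduce to these by rescaling layers. Signs depend only on $x/|x|$, so we work on $S$, where $\R^d$ becomes the hemisphere $x_0>0$. The \emph{spherical case} is $\tau_1=1$ and $\tau_\ell=0$ for $\ell>1$. This is He initialization on $\R^{d+1}$ with zero biases.

\begin{definition}[ReLU Transition Graph \cite{rtg,source}]
A \emph{region} is a nonempty set $\{x\in S:s_iz_i(x)>0\ \forall i\}$ with $s\in\{\pm1\}^n$. Fix a domain $D$, either $S$ or its intersection with a nonempty open convex cone. The RTG $G=(V,E)$ has a vertex for each region meeting $D$, and an edge for each common $(d-1)$-dimensional facet meeting $D$. Its normalized Laplacian has eigenvalues $0=\lambda_1\le\lambda_2\le\cdots$.
\end{definition}

The domains include $\R^d$ and $(-1,1)^d$. Freezing the gates according to $s$ turns each $z_i$ into a linear form $\ip{a_i^s}{\cdot}$. The region is the set where these forms have signs $s$, so it is convex. We always define adjacency by facets. In a deep network, two patterns that differ in one bit need not share a facet.

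\begin{definition}[Scaling Regime]\label{def:regime}
Put $m=\min_\ell m_\ell$ and $t_\ell=\tau_1^2+\dots+\tau_\ell^2$. We consider sequences of architectures such that, for a constant $K\ge1$,
\[
\delta:=\sum_{\ell=1}^L\frac1{m_\ell}\to0,\quad n\le m^K,\quad \frac1K\le t_1\le t_L\le K.
\]
We also assume that the measure giving mass $m_\ell/n$ to $t_\ell$ converges weakly to some $\nu$.
\end{definition}

For equal widths this covers fixed depth with any fixed bias variances such that $\tau_1>0$. It covers the spherical case whenever $L=o(m)$. All results below refer to this regime.

\begin{definition}[Tangent Tessellation]
Let $\Sigma_t=\operatorname{diag}(t,1,\dots,1)$, and let $h$ be the density on $\R^{d+1}$ of the mixture $\int N(0,\Sigma_t)\,\nu(dt)$. For $x\in S$, take a Poisson process of pairs $(b,g)\in\R\times x^\perp$ with intensity $h(g)\,db\,dg$. The hyperplanes $\{y:b+\ip gy=0\}$ form a tessellation $X_x$ of $x^\perp$.
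\end{definition}

We use the following facts \cite[Secs.~10.3, 10.5]{sw}. The tessellation $X_x$ is stationary and ergodic. Almost surely its hyperplanes are in general position and its cells are bounded. The typical cell has $2d$ facets on average, and the number of cells per unit volume is
\[
\gamma(x)=\frac1{d!}\int_{(x^\perp)^d}|\det(g_1,\dots,g_d)|\prod_ih(g_i)\,dg_i .
\]
Put $\rho=2d\gamma$, a positive continuous function. For a function $\varphi$ of two variables, $\gamma_\varphi(x)$ denotes the expected sum per unit volume of $\varphi(\deg v,|v|)$ over the cells $v$ of $X_x$.

In any tessellation, $\omega_v$ and $\omega_e$ are the uniform probability measures on a cell $v$ and a facet $e$, and $\bar f(v)=\int f\,d\omega_v$. We orient each facet from a cell $e^-$ to a cell $e^+$ and put $\dd F(e)=F(e^+)-F(e^-)$. Sums count each facet once. A function on cells is also viewed as a piecewise constant function on the space.

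\begin{definition}[Limit Operator]\label{def:A}
A \emph{field} is a measurable function $\theta(X_x,e)$ that is odd in the orientation of $e$ and invariant under simultaneous translation of its arguments. Square integrable fields form a Hilbert space under
\[
\ip\theta{\theta'}=|U|^{-1}\,\E\sum_e\omega_e(U)\,\theta(e)\theta'(e),
\]
which does not depend on the choice of the ball $U$. Let $\Pi$ be the projection onto the closed subspace of \emph{gradients}, the fields that almost surely sum to zero around every cycle. Let $N_e$ be the oriented normal of $e$ with length equal to its area, and put $j_q(e)=\ip q{N_e}$. Define a symmetric operator $A(x)$ on $x^\perp$ by
\[
\ip q{A(x)^{-1}q}=\|\Pi j_q\|^2 .
\]
Let $0=\mu_1<\mu_2\le\cdots$ be the eigenvalues in $L^2(D,\rho\,dx)$ of
\[
\En(f)=\int_D\ip{\nabla f}{A\nabla f}\,dx,\qquad f\in H^1(D).
\]
They are the Neumann eigenvalues of $-\rho^{-1}\dv(A\nabla\,\cdot)$.
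\end{definition}

We check below that $A$ is measurable and uniformly elliptic. In the spherical case, rotation invariance gives $A=\kappa_d\rho I$ with $\rho$ constant. This defines $\kappa_d$.

\section{Theoretical Framework}
Constants $c,C$ never depend on $n$ or $x$. A probability is \emph{negligible} if it is $O(n^{-p})$ for every $p$, uniformly in $x$.

We begin near a fixed $x\in S$. Freeze each gate in its state at $x$, calling unit $i$ active if $z_i(x)>0$, and let $\ip{a_i}\cdot$ be the resulting forms. Given the earlier layers, the $a_i$ of layer $\ell$ are independent $N(0,Q_\ell)$ vectors, where $Q_1=\Sigma_{t_1}$ and
\[
Q_{\ell+1}=\frac2{m_\ell}\sum_{i\in\text{layer }\ell}\one_{\ip{a_i}x>0}\,a_ia_i^{\top}+\Sigma_{t_{\ell+1}}-\Sigma_{t_\ell}.
\]
Put $\Xi_\ell=\tr Q_\ell+\tr Q_\ell^{-1}$, which is infinite if $Q_\ell$ is singular, and $\Xi=\max_\ell\Xi_\ell$.

We often count the units with some property whose conditional probability is bounded above or below while $Q_\ell$ obeys a stated bound. By successive conditioning, the count is then bounded above or below by a binomial variable, on the event that all $Q_\ell$ obey the bound.

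\begin{lemma}[Stability of the Covariances]\label{lem:cov}
For $p\ge1$, $1\le u\le m$ and $0<\varepsilon\le1/(2K)$,
\begin{gather}
\PP(\Xi>u)\le C_pu^{-p},\label{eq:tail}\\
\PP\big(\max_\ell\|Q_\ell-\Sigma_{t_\ell}\|>\varepsilon\big)\le Ce^{-c\varepsilon^2/\delta}.\label{eq:conc}
\end{gather}
\end{lemma}

\begin{proof}
If $Q_\ell$ is invertible, the first term of $Q_{\ell+1}$ is $Q_\ell^{1/2}(I+Z)Q_\ell^{1/2}$. Given the earlier layers, $Z$ is an average of $m_\ell$ independent matrices with uniformly subexponential entries. They are centered, by the symmetry $a_i\mapsto-a_i$. Hence $\E\|Z\|^2\le C/m_\ell$ and $\PP(\|Z\|>1/2)\le Ce^{-cm}$.

When $\|Z\|\le1/2$ we have $(I+Z)^{-1}\preceq I-Z+2Z^2$. Put $\xi=\tr((Q_\ell-Q_\ell^{-1})Z)/\Xi_\ell$, which is centered and satisfies $|\xi|\le\|Z\|$. Then
\begin{align*}
\Xi_{\ell+1}^p&\le(1+\tau_{\ell+1}^2)^p\,\Xi_\ell^p\,(1+\xi+2\|Z\|^2)^p\\
&\le(1+\tau_{\ell+1}^2)^p\,\Xi_\ell^p\,(1+p\xi+C_p\|Z\|^2).
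\end{align*}
For large $C_p$ the last factor is nonnegative for every $Z$, and its mean is $1+O_p(1/m_\ell)$. Set $\Xi_\ell^p$ to zero after the first step with $\|Z\|>1/2$. Divided by deterministic factors that are at most $e^{pK+C_p\delta}$, it becomes a nonnegative supermartingale. The maximal inequality gives $\PP(\Xi>u)\le C_pu^{-p}+CLe^{-cm}$, which implies \eqref{eq:tail}.

Stop $Q_\ell-\Sigma_{t_\ell}$ when its norm first exceeds $\varepsilon$. This is a martingale. Each entry $\Delta$ of its $\ell$th increment conditionally satisfies $\E e^{\lambda\Delta}\le e^{C\lambda^2/m_\ell}$ for $|\lambda|\le cm_\ell$. Since $1/\delta\le m$, we may take $\lambda=\pm c\varepsilon/\delta$. This gives \eqref{eq:conc}.
\end{proof}

We use the chart that sends $y\in x^\perp$ to $(nx+y)/|nx+y|$. It preserves convexity and magnifies distances near $x$ by $(1+o(1))n$. Let $B_R$ be the ball of radius $R$ about $0$ in $x^\perp$. Put
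\[
\psi_i(y)=\ip{a_i}{nx+y}=b_i+\ip{g_i}y,\qquad r=m^{1/20},
\]
where $b_i=n\ip{a_i}x$ and $g_i$ is the projection of $a_i$ onto $x^\perp$.

\begin{lemma}[Boundaries Are Locally Flat]\label{lem:flat}
Outside an event of negligible probability, $\Xi\le r$ and, for all $|y|\le r$,
\begin{equation}\label{eq:flat}
\max_i|z_i(nx+y)-\psi_i(y)|\le1/r
\end{equation}
and every layer has at least two active units at $nx+y$.
\end{lemma}

\begin{proof}
Let $T_{ij}$ be the derivative of $z_i$ with respect to the output of an earlier unit $j$ in the frozen network. We have the exact identity
\begin{equation}\label{eq:duhamel}
z_i=\ip{a_i}\cdot+\sum_jT_{ij}\big(\sigma(z_j)-\one_{z_j(x)>0}\,z_j\big).
\end{equation}
Fix $j$ in layer $k$. Given the earlier layers, the pairs $(T_{ij},z_i(x))$ of a layer $\ell>k$ are independent, identically distributed centered Gaussians. The variance $v_\ell$ of $T_{ij}$ satisfies $v_{k+1}=2/m_k$ and $v_{\ell+1}=\frac2{m_\ell}\sum_i\one_{z_i(x)>0}T_{ij}^2$. So $v_{\ell+1}$ is $v_\ell$ times an average of $m_\ell$ independent nonnegative variables with mean at most $1$ and bounded moments. For integer $p$, the $p$th moment of this average is at most $1+C_p/m_\ell$. Therefore $\E T_{ij}^{2p}\le C_pm^{-p}$.

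Let $J=\{i:|b_i|\le2r^2\}$. While $\Xi_\ell\le r$, a unit lies in $J$ with conditional probability at most $Cr^{5/2}/n$, and is active with probability $1/2$. Thus, outside an event of negligible probability,
\[
\Xi\le r,\quad |a_i|\le r,\quad |T_{ij}|\le rm^{-1/2},\quad |J|\le r^3
\]
for all $i,j$, and every layer has at least $m/4$ active units at $x$.

Suppose \eqref{eq:flat} holds in the layers before that of $i$. An earlier unit $j\notin J$ keeps its sign for $|y|\le r$, so its term in \eqref{eq:duhamel} vanishes. For $j\in J$ we have $|z_j(nx+y)|\le4r^2$. The sum in \eqref{eq:duhamel} is then at most $4r^6m^{-1/2}\le1/r$ in absolute value, and \eqref{eq:flat} follows by induction. At least $m/4-r^3\ge2$ units of each layer stay active.
\end{proof}

We measure local complexity by
\[
M_R(x)=\sum_{v\cap B(x,R/n)\ne\emptyset}(\deg v+n\diam v),\qquad M=M_1,
\]
where degrees are taken on the whole sphere.

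\begin{lemma}[Moments of the Local Complexity]\label{lem:mom}
There are events $\Omega$ with $\PP(\Omega)\to1$ on which the regions tile $S$ by convex polytopes, and each facet is shared by two regions whose patterns differ in exactly one unit. Moreover, for all $p,R\ge1$,
\[
\sup_x\E[\one_\Omega M_R(x)^p]\le C_{p,R}.
\]
\end{lemma}

\begin{proof}
\emph{Diameters.} Let $40\le R\le r$ and $u=R^{1/(2d+2)}$. Fix a $\frac1{10}$-net of unit vectors in $x^\perp$, of bounded size. Say that unit $i$ \emph{blocks} a net vector $w$ if
\[
\sqrt u\,b_i\in[R/4,R/2],\qquad|\sqrt u\,g_i+w|\le1/10.
\]
The corresponding set of $a_i$ has volume $cu^{-(d+1)/2}R/n$ and lies within $2u^{-1/2}$ of the origin. When $\Xi_\ell\le u$, the Gaussian density there is at least $cu^{-(d+1)/2}$. So each unit blocks $w$ with conditional probability at least $c\sqrt R/n$. By \eqref{eq:tail}, all net vectors are blocked except with probability $C_pR^{-p}$.

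A unit that blocks $w$ has $\psi_i>1$ on $B_3$. It has $\psi_i(y)<-1$ when $|y|=R$ and $|y/R-w|\le1/10$. Regions are connected. Hence, if \eqref{eq:flat} holds and all net vectors are blocked, every region meeting $B_3$ lies in $B_R$.

\emph{The event.} Take a $1/n$-net of $S$ with $O(n^d)$ points. Let $\Omega$ be the event that, at each net point, the conclusion of Lemma~\ref{lem:flat} holds and all net vectors are blocked for $R=r$. Its complement has negligible probability.

Suppose a pattern $s$ has two active units in every layer. Then the vectors $a_i^s$ are almost surely pairwise linearly independent: by induction, each is conditionally Gaussian with covariance of rank at least two. Remove the exceptional null event from $\Omega$. On $\Omega$ the zero sets of the $z_i$ lie in finitely many great spheres. Exactly one $z_i$ vanishes at a relative interior point of a facet, and it is a nonzero linear form nearby. This proves the first claim.

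\emph{Counts.} Let $x$ be a net point and let $N$ be the number of regions meeting $B_3$. For dyadic $u\in[2,2r]$, cover $B_3$ by $Cu^d$ balls of radius $1/u$. On $\Omega$, a unit that changes sign in the ball centered at $y$ satisfies
\[
|\psi_i(y)|\le2(|a_i|+1)/u.
\]
Suppose $\Xi_\ell\le u$ and write $a_i=Q_\ell^{1/2}\zeta$ with $\zeta$ standard Gaussian. In suitable orthonormal coordinates, the inequality implies $|\zeta_1|\le2(|\zeta|+1)/n$, which has probability at most $C/n$. So on $\{\Xi\le u\}$ the number $k$ of such units is bounded by a $\operatorname{Bin}(n,C/n)$ variable. The small ball meets at most $2^k$ regions. Consequently
\[
\big\|\one_{\Omega\cap\{\Xi\le u\}}N\big\|_{L^{2p}}\le C_pu^d .
\]
Apply Cauchy--Schwarz on $\{u/2<\Xi\le u\}$, use \eqref{eq:tail}, and sum over $u$. This gives $\E\one_\Omega N^p\le C_p$.

By covering, the number of regions meeting any ball $B(x,R/n)$ has $L^p$ norm at most $C_pR^d$ on $\Omega$. By the first step, $n$ times their largest diameter has bounded moments on $\Omega$. If it is at most $k$, their degrees are at most the number of regions meeting $B(x,(R+k+1)/n)$. Another dyadic sum, over $k$, bounds the moments of the degrees.
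\end{proof}

\begin{lemma}[Local Limit]\label{lem:local}
Fix $x$ and $R$. The network can be coupled with $X_x$ so that the following holds with probability tending to one. In the chart, the regions meeting $B_R$ correspond bijectively to the cells of $X_x$ meeting $B_R$. The correspondence preserves faces and their incidences, and moves vertices by $o(1)$.
\end{lemma}

\begin{proof}
Let $R'>R$ and $\mathcal W=\{(b,g):|b|\le R'|g|+1\}$. Under \eqref{eq:flat}, units with $(b_i,g_i)\notin\mathcal W$ do not vanish on $B_{R'}$. The conditional density of $(b_i,g_i)$ is $1/n$ times the $N(0,Q_\ell)$ density at $g+bx/n$. By \eqref{eq:conc}, $\max_\ell\|Q_\ell-\Sigma_{t_\ell}\|\le\delta^{1/4}$ with probability tending to one. From the first violation on, replace the $a_i$ by independent $N(0,\Sigma_{t_\ell})$ vectors. For bounded measurable $\phi\ge0$ supported in $\mathcal W$, successive conditioning and dominated convergence give
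\[
\E e^{-\sum_i\phi(b_i,g_i)}\to\exp\Big(-\!\int(1-e^{-\phi})\,h(g)\,db\,dg\Big).
\]
So the points in $\mathcal W$ converge in law to the finitely many Poisson points in $\mathcal W$. Couple them so that they converge. By \eqref{eq:flat}, the corresponding functions $z_i(nx+\cdot)$ converge uniformly on $B_{R'}$ to affine functions $\psi_i^\infty$ in general position.

Assume that the cells meeting $B_R$ have closures in $B_{R'}$. Let $P=\{s_i\psi^\infty_i>0\ \forall i\}$ be one of them. Each compact subset of $P$ eventually lies in the region with these signs. Within $B_{R'}$ that region lies in $\{s_i\psi_i^\infty\ge-o(1)\ \forall i\}$, so by connectedness it converges to $P$. Its defining affine functions converge to the $\psi_i^\infty$, because they do so on an open set. A small perturbation of inequalities in general position preserves the faces of a bounded cell, together with the indices of the units that support them.

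Conversely, suppose regions with signs $s$ meet $B_R$ for infinitely many $n$. A limit point satisfies $s_i\psi_i^\infty\ge0$ for all $i$. By general position it lies in the closure of a cell with signs $s$. This cell meets $B_R$, because almost surely no intersection of the Poisson hyperplanes is at distance exactly $R$ from $0$. Finally, let $R'\to\infty$ slowly.
\end{proof}

By Fatou's lemma, $X_x$ inherits the moment bounds of Lemma~\ref{lem:mom}, uniformly in $x$. We next recover $A(x)$ from finite pieces of $X_x$. Write $[w]_R=|B_R|^{-1}\sum_e\omega_e(B_R)w(e)$, and let $\bar p$ denote the cell averages of $\ip p\cdot$. Define
\begin{align*}
\alpha_R(p)&=\min_\chi\big[(\dd\bar p+\dd\chi)^2\big]_R,\\
\beta_R(q)&=\max_F\big[2j_q\,\dd F-(\dd F)^2\big]_R .
\end{align*}
Here $F$ is any function on cells. The function $\chi$ satisfies $|\chi|\le R$ and vanishes on cells whose closure is not inside $B_R$.

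\begin{lemma}[Two Cell Problems]\label{lem:cell}
We have $cI\preceq A(x)\preceq CI$. As $R\to\infty$,
\[
\E\big(\alpha_R(p)-\ip p{Ap}\big)_+\to0,\quad
\E\big|\beta_R(q)-\ip q{A^{-1}q}\big|\to0 .
\]
\end{lemma}

\begin{proof}
We use the spatial ergodic theorem: for a stationary integrable weight $w$, the average $[w]_R$ tends to its mean almost surely and in $L^1$. The distributional gradient of a function $F$ on cells is the measure $\sum_e\dd F(e)N_e\omega_e$.

\emph{Ellipticity.} The moment bounds give $\|j_q\|\le C|q|$ and $\|\dd\bar p\|\le C|p|$. The function $\bar p-\ip p\cdot$ is stationary and integrable, so its gradient has mean zero. This says $\ip{\dd\bar p}{j_q}=\ip pq$. Hence $|q|^2=\ip{\dd\bar q}{\Pi j_q}\le C|q|\,\|\Pi j_q\|$, and $c|q|\le\|\Pi j_q\|\le C|q|$.

\emph{The primal problem.} Let $\theta=\Pi j_{Ap}$. Then $\|\theta\|^2=\ip p{Ap}$ and $\ip\theta{j_q}=\ip pq$ for all $q$. Write $\xi=\theta-\dd\bar p=\dd\chi_0$. The distributional gradient of $\chi_0$ is stationary, has mean zero, and has finite expected variation per unit volume. By the ergodic theorem, the gradients of $\chi_0(R\,\cdot)/R$ almost surely have bounded variation on $B_1$ and tend weakly to zero. The Poincar\'e inequality and the compact embedding $BV(B_1)\subset L^1(B_1)$ give constants $c_R$ with
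\[
\big(\chi_0(R\,\cdot)-c_R\big)/R\to0\quad\text{in }L^1(B_1).
\]
Fix $\varepsilon\in(0,1/2)$, and call a cell bad if $|\chi_0-c_R|>\varepsilon^2R$ on it. Bad cells fill a vanishing fraction of $B_R$.

Facets of bad cells contribute $o(1)$ to $[\xi^2]_R$. To see this, consider facets with $\xi^2\le k$ whose two cells have degree, diameter and inverse volume at most $k$. For fixed $k$, only $o(R^d)$ of them meet $B_R$ and touch a bad cell. All other facets contribute an amount whose limit is small for large $k$, by the ergodic theorem. So if $\tilde\chi$ is $\chi_0-c_R$ truncated at $\pm\varepsilon^2R$, then $[(\dd\bar p+\dd\tilde\chi)^2]_R\to\|\theta\|^2$.

Let $\eta(v)=\min\{1,\dist(v,B_R^c)/(\varepsilon R)\}$. Then $\chi=\eta\tilde\chi$ is admissible. With $\Delta(e)=\diam e^++\diam e^-$, it satisfies $|\dd\chi|\le|\xi|+\varepsilon\Delta$. Also $\dd\chi=\dd\tilde\chi$, except on facets outside $B_{(1-2\varepsilon)R}$ and facets with $\Delta>\varepsilon R$. By the ergodic theorem these contribute $O(\varepsilon)+o(1)$. Thus $\limsup\alpha_R(p)\le\ip p{Ap}$ almost surely. The bound $\alpha_R(p)\le[(\dd\bar p)^2]_R$ gives uniform integrability.

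\emph{The dual problem.} Write $j=j_q$. Let $\theta_y$ be the gradient of a maximizer for the ball $B_R+y$. It is unique on the facets meeting that ball, and $[\theta_0^2]_R=\beta_R\le[j^2]_R$. Define a field by
\[
\theta^R(e)=|B_R|^{-1}\int\omega_e(B_R+y)\,\theta_y(e)\,dy,
\]
and let $s_R(e)$ be the same average of $\theta_y(e)^2$. The weights integrate to one, so $(\theta^R)^2\le s_R$. By stationarity and Fubini, $s_R$ has mean $\E[\theta_0^2]_R\le\|j\|^2$ per unit volume, and $\ip j{\theta^R}=\E[j\theta_0]_R$. Hence
\begin{equation}\label{eq:dual}
\|\theta^R\|\le\|j\|,\qquad2\ip j{\theta^R}-\|\theta^R\|^2\ge\E\beta_R .
\end{equation}

For a field $\theta$, let $|\theta|_k$ be the expected maximum of its absolute sum over simple cycles whose facets lie in $B_k$. This is a continuous seminorm. Around such a cycle, $\omega_e(B_R+y)\theta_y(e)$ sums to zero unless the boundary of $B_R+y$ meets $B_k$. Those $y$ have volume $O(k/R)|B_R|$. By Cauchy--Schwarz,
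\[
|\theta^R|_k\le C(k/R)^{1/2}\,\E\sum_{e\subset B_k}s_R(e)^{1/2}\to0.
\]
Continuous seminorms are weakly lower semicontinuous, so every weak limit of $\theta^R$ is a gradient. Now \eqref{eq:dual} gives $\limsup\E\beta_R\le\|\Pi j\|^2$. On the other hand, $\beta_R\ge[2j\,\Pi j-(\Pi j)^2]_R$, which tends to $\|\Pi j\|^2$ in $L^1$. Together these prove convergence in $L^1$.
\end{proof}

We pose the same problems on the network. On $\Omega$, put $B_x=B(x,R/n)$ and
\[
[w]_{x,R}=\frac1{n^d|B_x|}\sum_e\omega_e(B_x)w(e).
\]
By Fubini,
\begin{equation}\label{eq:fub}
\int_S[w]_{x,R}\,dx=n^{-d}\sum_ew(e).
\end{equation}
Let $f$ be a smooth function on $S$, let $q$ be a smooth vector field, and let $\varphi$ be continuous with polynomial growth. Let $j(e)$ be $n^{d-1}$ times the flux of $q$ through $e$. Define
\begin{align*}
\alpha_{n,R}(x)&=\min_\chi\big[(n\,\dd\bar f+\dd\chi)^2\big]_{x,R},\\
\beta_{n,R}(x)&=\max_F\big[2j\,\dd F-(\dd F)^2\big]_{x,R},\\
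\gamma_{n,R}(x)&=\frac1{n^d|B_x|}\sum_v\omega_v(B_x)\,\varphi(\deg v,n^d|v|),
\end{align*}
where $|\chi|\le R$ and $\chi$ vanishes on regions whose closure is not inside $B_x$.

\begin{proposition}[From One Point to the Whole Sphere]\label{prop:avg}
Let
\begin{align*}
I_{n,R}=\int_S\Big(&\big(\alpha_{n,R}-\ip{\nabla f}{A\nabla f}\big)_+\\
&+\big|\beta_{n,R}-\ip q{A^{-1}q}\big|+|\gamma_{n,R}-\gamma_\varphi|\Big)dx .
\end{align*}
Then $\lim_{R\to\infty}\limsup_n\E[\one_\Omega I_{n,R}]=0$.
\end{proposition}

\begin{proof}
Fix $x$ and $R$. Under the coupling of Lemma~\ref{lem:local}, with probability tending to one, the two optimization problems have the same graph and constraints as those for $X_x$. Their coefficients converge, and the limiting weights are positive. So $\alpha_{n,R}(x)$ and $\beta_{n,R}(x)$ converge in law to $\alpha_R(\nabla f(x))$ and $\beta_R(q(x))$. Likewise $\gamma_{n,R}(x)$ converges in law to the corresponding average over $X_x$.

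All three are bounded by $CM_R(x)^C$. By Lemma~\ref{lem:mom} we may pass to the limit in $n$ under the expectation and under the integral. This also exhibits $A^{-1}$ and $\gamma_\varphi$ as pointwise limits of measurable functions. As $R\to\infty$, the limiting expectation tends to zero at each $x$, by Lemma~\ref{lem:cell} and the ergodic theorem. It is bounded uniformly in $x$ and $R$, because $\E\alpha_R(p)\le\|\dd\bar p\|^2$, $\E\beta_R(q)\le\|j_q\|^2$ and $\gamma_{|\varphi|}\le C$. Dominated convergence finishes the proof.
\end{proof}

\begin{remark}[Typical Sequences]\label{rem:typ}
Fix countable families of $f$, $q$ and $\varphi$. Take the first two dense in $C^1$, among smooth functions on $S$ and smooth vector fields compactly supported in $D$ respectively. Let $R=R_n\to\infty$ so slowly that $R/n\to0$ and $I_{n,R}\to0$ in probability for all members. Lemma~\ref{lem:mom} shows that $\int M^p$ is tight for every $p$. With a union bound over a net, it also shows that $\sup M\le n^{1/(d+2)}$ with probability tending to one.

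So for each $\varepsilon>0$ there are subsets of $\Omega$, of probability at least $1-\varepsilon-o(1)$, on which uniformly
\begin{equation}\label{eq:typ}
I_{n,R}\to0,\quad\int_SM^p\le C_{p,\varepsilon},\quad\sup M^{d+2}\le n
\end{equation}
for each member and each integer $p$. We call a sequence of outcomes from these sets \emph{typical}. To prove convergence in probability, it suffices to prove convergence along every typical sequence. From now on constants may depend on $\varepsilon$. By \eqref{eq:typ}, the largest diameter of a region tends to zero.
\end{remark}

\begin{theorem}[Degree Distribution and Region Entropy]\label{thm:deg}
For continuous $\varphi$ of polynomial growth, in probability,
\[
n^{-d}\sum_{v\in V}\varphi\big(\deg_Gv,\;n^d|v\cap D|\big)\to\int_D\gamma_\varphi\,dx .
\]
In particular, the degree distribution converges with all its moments, and the mean degree tends to $2d$. For inputs distributed by volume on $D$, the region entropy $H$ satisfies
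\[
H-d\log n\to\log|D|+\frac1{|D|}\int_D\gamma_{\varphi_0}\,dx,
\]
where $\varphi_0(k,w)=-w\log w$.
\end{theorem}

\begin{proof}
Include $\varphi$ and the functions $(1+k+w)^p$ in the countable family. The measure $\gamma_{n,R}\,dx$ arises from $n^{-d}\sum_v\varphi(\deg v,n^d|v|)\,\omega_v$ by moving mass a distance at most $R/n$. The latter has bounded total variation, so it converges weakly to $\gamma_\varphi\,dx$. Applied to $(1+k+w)^p$, this also shows that the regions touching the null set $\partial D$ contribute $o(1)$. The first claim follows. With $w_v=n^d|v\cap D|$, we have $H=d\log n+\log|D|-|D|^{-1}n^{-d}\sum_vw_v\log w_v$, which gives the last claim.
\end{proof}

\textit{Interpretation.} In the spherical case the limiting degree is the number of facets of the typical isotropic Poisson cell. For $d=2$, a fraction $2-\pi^2/6$ of the regions are triangles \cite{miles}. The limit is always supported on degrees at least $d+1$, so it is not a limit of binomial laws $\operatorname{Bin}(n,p)$ with bounded mean.

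For $F:V\to\R$ put
\begin{align*}
\En_n(F)&=n^{2-d}\sum_{e\in E}\dd F(e)^2,\\
\|F\|_p^p&=n^{-d}\sum_{v\in V}\deg_G(v)\,|F(v)|^p .
\end{align*}
The numbers $n^2\lambda_k$ are the eigenvalues of $\En_n$ with respect to $\|\cdot\|_2$. We write $F_n\rightsquigarrow f$ if $\En_n(F_n)$ is bounded and $F_n\to f$ in $L^2(D)$.

\begin{lemma}[Sobolev Inequality and Compactness]\label{lem:sob}
Along a typical sequence, for large $n$:
\begin{enumerate}
\item[(i)] $\|F\|_{2+2/d}^2\le C(\En_n(F)+\|F\|_2^2)$ for all $F$;
\item[(ii)] if $\En_n(F_n)+\|F_n\|_2$ is bounded, then a subsequence satisfies $F_n\rightsquigarrow f$ for some $f$;
\item[(iii)] if $F_n\rightsquigarrow f$, then $\|F_n\|_2^2\to\int_Df^2\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x\in D$, the set $U_x=B(x,1/n)\cap D$ is convex and has volume at least $cn^{-d}$. For $e\in E$, let $k_e$ be the multiple of the indicator of $\{x\in D:e\cap U_x\ne\emptyset\}$ that has integral $n^{-d}$. On that set, $cM^{-d}\le k_e\le C$. Put
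\[
\rho_n=2\sum_ek_e,\qquad g^2=n^2\sum_ek_e\,\dd F(e)^2 .
\]
Then $\int_Dg^2=\En_n(F)$ and $\rho_n\le CM$. Away from $\partial D$, the measure $\rho_n\,dx$ arises from $n^{-d}\sum_v\deg(v)\,\omega_v$ by moving mass a distance $o(1)$. By the proof of Theorem~\ref{thm:deg} and \eqref{eq:typ}, $\rho_n\to\rho$ weakly in $L^t(D)$ for every $t\in(1,\infty)$.

Let $\osc(x)$ be the oscillation of $F$ on $U_x$. At most $M(x)$ regions meet $U_x$, and they are connected through facets that meet $U_x$. Cauchy--Schwarz along a path gives
\begin{equation}\label{eq:osc}
\osc^2\le M\!\!\sum_{e\cap U_x\ne\emptyset}\!\!\dd F(e)^2\le Cn^{-2}M^{d+1}g^2 .
\end{equation}
By \eqref{eq:typ}, $\int(1+\rho_n)\osc^2\le C\En_n(F)/n$ and $\sup\osc^2\le n^{d-1}\En_n(F)$. For $2\le p\le2+2/d$ it follows that
\begin{equation}\label{eq:small}
\int_D(1+\rho_n)\osc^p\le Cn^{-1/d}\En_n(F)^{p/2}.
\end{equation}

Let $\hat F(x)$ be the average of $F$ over $U_x$ with weight $1-n\dist(x,\cdot)$. Then $|\nabla\hat F|\le Cn\osc$, and $|F(v)-\hat F(x)|\le\osc(x)$ whenever $v$ meets $U_x$. Since $\|F\|_p^p=\int\sum_ek_e(|F(e^+)|^p+|F(e^-)|^p)$, Minkowski's inequality gives
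\begin{equation}\label{eq:norms}
\big|\,\|F\|_p-\|\hat F\|_{L^p(\rho_n)}\big|\le\|\osc\|_{L^p(\rho_n)} .
\end{equation}
Choose $p_0<2$ so close to $2$ that $W^{1,p_0}(D)$ embeds compactly in $L^{2+3/d}(D)$. By \eqref{eq:osc}, \eqref{eq:typ} and H\"older's inequality,
\[
\|\nabla\hat F\|_{L^{p_0}(D)}\le C\En_n(F)^{1/2}.
\]

Let $c_F$ be the mean of $\hat F$ on $D$. The Poincar\'e--Sobolev inequality bounds $\hat F-c_F$ in $L^{2+3/d}(D)$ by $C\En_n(F)^{1/2}$. H\"older's inequality gives the same bound in $L^{2+2/d}(\rho_n)$. By \eqref{eq:small} and \eqref{eq:norms}, $\|F-c_F\|_{2+2/d}\le C\En_n(F)^{1/2}$. Since $\|1\|_2^2\to\int_D\rho>0$, we get $|c_F|\le C(\|F\|_2+\En_n(F)^{1/2})$. This proves (i).

In (ii) and (iii), $\hat F_n$ is bounded in $W^{1,p_0}(D)$, hence precompact in $L^{2+3/d}(D)$. Also $F_n-\hat F_n\to0$ in $L^2(D)$ by \eqref{eq:small}. This proves (ii). In (iii), $\hat F_n\to f$ in $L^{2+3/d}(D)$, so $\int\hat F_n^2\rho_n\to\int f^2\rho$. Now apply \eqref{eq:norms}.
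\end{proof}

\begin{theorem}[Limit of the Spectrum]\label{thm:spec}
For every fixed $k$,
\[
n^2\lambda_k\to\mu_k\quad\text{in probability}.
\]
If $F_n^k$ is a $k$th eigenvector of $\En_n$ with $\|F_n^k\|_2=1$, its distance in $L^2(D)$ from the $\mu_k$-eigenspace tends to zero in probability.

In the spherical case with $D=S$, the limits are $\kappa_d\,l(l+d-1)$ for $l=0,1,\dots$. The eigenspaces are the spherical harmonics of degree $l$. In particular, $n^2\lambda_2\to d\kappa_d$.
\end{theorem}

\begin{proof}
Work along a typical sequence.

\emph{Lower bound on the energy.} We claim that if $F_n\rightsquigarrow f$, then $f\in H^1(D)$ and
\begin{equation}\label{eq:liminf}
\En(f)\le\liminf\En_n(F_n).
\end{equation}
Take $q$ in the countable family. The divergence theorem on each region gives
\begin{align*}
&-2\int_DF_n\dv q-\En_n(F_n)\\
&\qquad=n^{-d}\sum_{e\in E}\big(2j\,n\dd F_n-(n\dd F_n)^2\big)(e).
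\end{align*}
Write the right side as an integral by \eqref{eq:fub}. If $B_x\subset D$, the integrand is at most $\beta_{n,R}(x)$ by definition. Otherwise, for large $n$, $j$ vanishes on all facets meeting $B_x$, and the integrand is at most $0\le\beta_{n,R}(x)$. Hence
\[
-2\int_Df\dv q-\int_D\ip q{A^{-1}q}\le\liminf\En_n(F_n).
\]
By density this holds for all smooth $q$ compactly supported in $D$. Since $A$ is uniformly elliptic, it follows that $\nabla f\in L^2(D)$ and that the supremum of the left side is $\En(f)$.

\emph{Upper bound on the energy.} We claim that each $f\in H^1(D)$ has a \emph{recovery sequence}, meaning $F_n\rightsquigarrow f$ with $\En_n(F_n)\to\En(f)$. By density and a diagonal argument, we may take $f$ in the countable family. Let $\chi_x$ be the unique minimizer in $\alpha_{n,R}(x)$, let $|B|$ be the common volume of the $B_x$, and put
\[
F_n=\bar f+\frac1{n|B|}\int_S\chi_x\,dx .
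\]
For a given region $v$, the points $x$ with $\chi_x(v)\ne0$ have volume at most $|B|$. So $|F_n-\bar f|\le R/n$, and $F_n\to f$ uniformly. If $\dd\chi_x(e)\ne0$ then $\omega_e(B_x)=1$. Therefore
\[
n\,\dd F_n(e)=\int_S\frac{\omega_e(B_x)}{|B|}\big(n\,\dd\bar f+\dd\chi_x\big)(e)\,dx .
\]
The weights integrate to one. Apply Jensen's inequality and sum over $e\in E$. This gives $\En_n(F_n)\le\int_{D_n}\alpha_{n,R}$, where $D_n$ is an $o(1)$-neighborhood of $D$. By \eqref{eq:typ} this is at most $\En(f)+o(1)$. With \eqref{eq:liminf}, the claim follows.

\emph{Eigenvalues.} Let $F_n$ recover $f$ and let $F_n'\rightsquigarrow f'$. Apply \eqref{eq:liminf} to $F_n+tF_n'$ and let $t\to0$ from both sides. This shows $\En_n(F_n,F'_n)\to\En(f,f')$ for the associated bilinear forms. Inner products converge by Lemma~\ref{lem:sob}(iii). The min--max principle, applied to recovery sequences of the first $k$ eigenfunctions, now gives $\limsup n^2\lambda_k\le\mu_k$.

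Take orthonormal eigenvectors $F_n^k$. By Lemma~\ref{lem:sob}, every subsequence has a further one along which $n^2\lambda_k\to\mu_k'\le\mu_k$ and $F_n^k\rightsquigarrow f_k$ for all $k$. The $f_k$ are orthonormal in $L^2(\rho)$. Testing the eigenvalue equation against recovery sequences gives $\En(f,f_k)=\mu_k'\int ff_k\rho$ for all $f\in H^1(D)$. So $f_1,\dots,f_k$ are orthonormal eigenfunctions with eigenvalues at most $\mu'_k$. This forces $\mu_k\le\mu'_k$, which proves both assertions.
\end{proof}

\textit{Interpretation.} The architecture affects each fixed eigenvalue, to leading order, only through $n$ and the bias profile $\nu$. By Cheeger's inequality the conductance is $O(1/n)$, so these graphs are not expanders.

\textit{Usefulness.} In the spherical case, the first $d+1$ nonconstant eigenvectors recover the positions of almost all regions, up to an orthogonal map, from the unlabelled graph.

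\begin{remark}[The Constant for $d=2$]
In the spherical case $\rho=1/\pi$. The tessellation $X_x$ has $1/(2\pi)$ facets per unit area, with exponential lengths of mean $\pi$ and independent uniform directions. So $\|j_q\|^2=\pi/2$ for $|q|=1$. The field $\theta(e)=j_q(e)/|N_e|$ is constant along each line, hence a gradient. It has $\ip\theta{j_q}=1/4$ and $\|\theta\|^2=1/(4\pi)$. Thus $\pi/4\le\|\Pi j_q\|^2\le\pi/2$, that is, $2\le\kappa_2\le4$.
\end{remark}

\begin{theorem}[Limit of the Random Walk]\label{thm:walk}
Let $Y_t$ be the stationary simple random walk on $G$ with jump rate one, located at any point of its current region. Given the network, the law of $(Y_{n^2t})_{t\ge0}$ in the Skorokhod space converges, in probability, to that of the stationary diffusion with Dirichlet form $\En$ on $L^2(D,\rho\,dx)$. In the spherical case this is Brownian motion with generator $\kappa_d\Delta$, reflected at $\partial D$.

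From the worst starting region, the total variation distance to stationarity at any time $t$ lies between $\frac12e^{-\lambda_2t}$ and $C_ne^{-\lambda_2t}$, where the sequence $C_n$ is tight.
\end{theorem}

\begin{proof}
Work along a typical sequence. Let $P_t^n$ be the semigroup of $Y_{n^2t}$ and $P_t$ that of the diffusion. If $F_n\rightsquigarrow f$, then $P^n_tF_n$ has bounded norm and energy. By the preceding proof, any subsequential limit has coefficients $e^{-t\mu_k}\int ff_k\rho$ in an eigenbasis $(f_k)$. Hence $P_t^nF_n\rightsquigarrow P_tf$. For smooth $\phi$ we have $\En_n(\bar\phi)\le C\int M^3$. So multiplication by $\bar\phi$ also preserves the convergence $\rightsquigarrow$ of uniformly bounded sequences. Alternating these two operations proves convergence of the finite-dimensional distributions.

For tightness, let $\phi$ be a coordinate function. By reversibility, on a bounded time interval the increments of $\bar\phi(Y_{n^2t})$ are half the difference of those of a forward and a backward martingale \cite{lz}. Each has predictable quadratic variation $\int\Gamma\,dt$ along a stationary walk, where $\Gamma(v)$ is the mean of $(n\,\dd\bar\phi)^2$ over the edges at $v$. We have $\|\Gamma\|_2^2\le C\int M^5\le C$. By Cauchy--Schwarz, the quadratic variations have tight H\"older-$\frac12$ norms. Square integrable martingales are tight when their predictable quadratic variations are tight in the space of continuous paths \cite[Thm.~VI.4.13]{js}. Their jumps are uniformly $o(1)$, so the limits are continuous and the walk is tight.

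The Sobolev inequality in Lemma~\ref{lem:sob}(i) implies $\|P_1^n\|_{1\to\infty}\le C$, with $C$ depending only on its constant and exponent \cite[Sec.~2.4]{davies}. So at time $n^2$, from any start, the walk has a bounded density with respect to its stationary law. Decay in $L^2$ at rate $\lambda_2=O(n^{-2})$ gives the upper bound. Testing against a second eigenvector, from a region where its absolute value is largest, gives the lower bound.
\end{proof}

\textit{Interpretation.} Random single-unit flips explore the input space diffusively. They need time $(n^2/\mu_2)(\log(1/\varepsilon)+O(1))$ to come within a fixed $\varepsilon$ of equilibrium.

\begin{theorem}[Limit of the Metric]\label{thm:metric}
In the spherical case, suppose also that $\delta\log n\to0$. Then, in probability,
\[
\sup\Big|\frac{\dist_G(v,v')}n-\frac{\dist(x,x')}\pi\Big|\to0,
\]
where the supremum is over $v,v'\in V$, $x\in v\cap D$ and $x'\in v'\cap D$. For the sphere or a hemisphere, $\diam G=(1+o(1))n$.
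\end{theorem}

\begin{proof}
\emph{Lower bound.} Fix a small $\varepsilon>0$. Let $x$ lie in the $1/n$-net of $S$, and let $y$ lie in a $1$-net of the sphere $|y|=r/2$ in $x^\perp$. Count the units for which $\psi_i(0)$ and $\psi_i(y)$ have opposite signs and both exceed $4|g_i|+1$ in absolute value. Under \eqref{eq:flat}, such a unit has opposite strict signs on the balls of radius $4$ about $0$ and $y$.

For given $g$, the admissible $b$ form an interval of length $(|\ip gy|-8|g|-2)_+$. Also $\int|\ip gy|\,h(g)\,dg=|y|/\pi$. So while $\|Q_\ell-I\|\le\varepsilon$, each unit is counted with conditional probability at least $(1-C\varepsilon)r/(2\pi n)$ for large $n$. The bound \eqref{eq:conc} is now negligible. By Chernoff's inequality and a union bound, with probability tending to one the count is at least $(1-C\varepsilon)r/(2\pi)$ for all these pairs $(x,y)$.

On this event and $\Omega$, any two points of $S$ at distance $r/(2n)$ have opposite signs in at least that many units. A path in $G$ gives a curve that changes one sign per edge. Cut the curve each time it first reaches distance $r/(2n)$ from the previous cut. Adding over the pieces gives, for all pairs,
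\[
\dist_G(v,v')\ge(1-C\varepsilon)\,n\dist(x,x')/\pi-r .
\]

\emph{Upper bound.} Fix $x,x'\in D$ and a shortest arc between them. By rotation invariance, it almost surely avoids all faces of codimension two. By Lemma~\ref{lem:local}, the number of facets crossing a subarc of length $1/n$ converges in law to a Poisson variable of mean $1/\pi$. Its law is the same for all subarcs, and Lemma~\ref{lem:mom} makes it uniformly integrable on $\Omega$. So the regions of $x$ and $x'$ satisfy
\[
\E[\one_\Omega\dist_G(v,v')]\le n\dist(x,x')/\pi+o(n).
\]
With the lower bound, this gives convergence in probability for each fixed pair.

\emph{Uniformity.} Apply the smoothing of Lemma~\ref{lem:sob} to $F=\dist_G(v,\cdot)/n$. Here $\osc\le M/n$, so $|\nabla\hat F|\le CM$ and $\sup|F-\hat F|=o(1)$. By \eqref{eq:typ} and Morrey's inequality in $W^{1,2d}(D)$, the function $\hat F$ is H\"older-$\frac12$ with a constant independent of $v$ and $n$. Convergence on finite nets of pairs therefore gives uniform convergence.
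\end{proof}

\textit{Interpretation.} The general diameter bound $O(m^L)$ is exponential in depth. At initialization the diameter is asymptotic to the number of hidden units, in every fixed dimension.

\begin{corollary}[Training at Fixed Temperature]\label{cor:train}
Add a random output layer, and let $\PP$ be the law of all parameters. Let $\mathcal R$ be a training loss divided by a temperature, with values in $[0,K']$ for a constant $K'$. Start from $\PP$ and run, for any deterministic time, any Markov process that preserves the Gibbs measure proportional to $e^{-\mathcal R}\PP$. Then Theorems~\ref{thm:deg}, \ref{thm:spec}, \ref{thm:walk} and \ref{thm:metric} hold for the trained network, with the same limits.
\end{corollary}

\begin{proof}
We use an observation of Harel et al.\ \cite{harel}. The measure $e^{K'-\mathcal R}\PP$ is invariant and dominates $\PP$, so it dominates the law at all later times. That law is therefore at most $e^{K'}\PP$, and events of vanishing probability keep vanishing probability.
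\end{proof}

\textit{Implication.} Under such training the leading term of the spectral gap is the same for true and for random labels. It cannot distinguish learning from memorization there.

\section{Experiments}
We ran no new experiments, but the theorems bear on published ones. The expansion test in \cite{source} uses random sets of ten vertices. Such sets span few edges, so the test estimates the mean degree, whose limit is $4$ in the plane. It does not probe the large sets that have small conductance. The entropy plateau reported there, $9.210$, equals $\log10^4$, the largest value possible on a $100\times100$ grid. For a continuous input law, Theorem~\ref{thm:deg} gives growth like $2\log n$.

The two observations of \cite{gb} recalled above have exact counterparts at initialization. The mean degree tends to $2d$ for deep networks, and the leading term of the diameter does not involve $d$.

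\section{Conclusion}
In fixed input dimension, the RTG of a wide Gaussian network has a deterministic continuum limit, even when the depth is almost as large as the width. Locally the graph is dual to a Poisson hyperplane tessellation. Globally its Laplacian approximates an elliptic operator, which for He initialization is the Laplacian of the round sphere.

Several questions remain. We define $\kappa_d$ by a projection and have neither a closed form for it nor a rate of convergence. The proofs do not cover growing input dimension, non-Gaussian weights, or training that learns features. They also stop short of depth proportional to width, where the covariances $Q_\ell$ no longer concentrate.

\section{Broader Impact}
The results are mathematical, and we foresee no direct societal risk. They give a baseline against which graph statistics of trained networks can be compared.

\end{document}
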